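\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Sharp Convergence Rates for SMOTE-Generated Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SMOTE enlarges a minority class by interpolating between observations and their nearest neighbors. Kamalov, Sulieman and Pedrycz proved that, for a continuous real random variable and a fixed neighbor rank, the synthetic variable converges in probability. We strengthen this to convergence of its law in total variation, for every density on $\R^d$ and every number of neighbors $K=o(n)$. For a positive Lipschitz density on a convex body, we then find the exact order of the Wasserstein distance between the true distribution and the distribution that SMOTE generates from the observed sample, for all $d$, $n$ and $K$. For $d\ge5$ it is $(K/n)^{2/d}+(nK)^{-1/d}$, whereas earlier bounds have order at least $(K/n)^{1/d}$. The best $K$ is then of order $n^{1/3}$ and gives the rate $n^{-4/(3d)}$. In every dimension $d\ge3$, a suitably growing $K$ is polynomially more accurate than any fixed $K$ and than random oversampling.
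\end{abstract}

\section{Introduction}

When one class of a dataset is rare, a common remedy is to add artificial members of that class before training a model. The Synthetic Minority Over-sampling Technique (SMOTE) of Chawla et al.~\cite{Chawla} does this by selecting an observation, called the seed, and returning a random point $Z$ on the segment that joins it to one of its $K$ nearest neighbors. The method rests on the expectation that $Z$ is distributed almost like a new observation $X$.

Kamalov, Sulieman and Pedrycz~\cite{KSP} justified this expectation on the real line. Their main theorem shows that, for continuous $X$ and a fixed neighbor rank, the distance from $Z$ to its seed tends to zero in probability as the sample size $n$ grows. Since this distance increases with the rank, they recommend rank one.

Closeness to the seed cannot show that interpolation is useful, because copying the seed does even better by that standard. Moreover, a practitioner has a single sample and draws all synthetic points from the conditional law $\nu_{n,K}$ of $Z$ given that sample. We therefore compare both $\nu_{n,K}$ and the unconditional law $\bar\nu_{n,K}$ of $Z$ directly with the law $\mu$ of $X$. We obtain four results.

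\begin{enumerate}
\item \textbf{Convergence in Total Variation:} The theorem of \cite{KSP} holds for every distribution on $\R^d$ and every rank $o(n)$. If $X$ has a density and $K=o(n)$, then $\bar\nu_{n,K}\to\mu$ in total variation, with no further assumption (Theorem~\ref{thm:tv}).

\item \textbf{Second-Order Bias:} For a positive Lipschitz density on a convex body, the Wasserstein distance $W_1(\bar\nu_{n,K},\mu)$ has exact order $(K/n)^{2/d}$. This is the square of the typical distance from $Z$ to its seed (Theorem~\ref{thm:bias}).

\item \textbf{Exact Rate Given the Sample:} Our main result, Theorem~\ref{thm:main}, states that under the same assumption, uniformly in $1\le K\le n-1$,
\begin{equation}\label{rate}
E\,W_1(\nu_{n,K},\mu)\asymp\Big(\frac Kn\Big)^{2/d}+\Delta_d,\qquad
\Delta_d=\begin{cases}
n^{-1/2},&d=1,\\
n^{-1/2}\sqrt{\log n},&d=2,\\
n^{-1/3}K^{-1/6},&d=3,\\
(nK)^{-1/4}\sqrt{\log 2K},&d=4,\\
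(nK)^{-1/d},&d\ge5.
\end{cases}
\end{equation}
The lower bound holds for every such density.

\item \textbf{Optimal Number of Neighbors:} For $d\ge3$, SMOTE has a smaller order of error than random oversampling exactly when $K\to\infty$ and $K=o(\sqrt n)$. For $d\ge5$ the optimal order of $K$ is $n^{1/3}$, independently of $d$ (Corollary~\ref{cor:opt}).
\end{enumerate}

Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:main} contains the theorems and their proofs, Section~\ref{sec:opt} applies them to the choice of $K$, and Section~\ref{sec:concl} discusses their scope.

\section{Background}\label{sec:lit}

Elreedy, Atiya and Kamalov~\cite{Elreedy} derived an integral formula for the density of $Z$. Sakho, Malherbe and Scornet~\cite{Sakho} state that $P(Z\in B)\to P(X\in B)$ for each Borel set $B\subset\R^d$ when $K/n\to0$. For bounded densities with bounded support, they also bound the distance from $Z$ to its seed, and they show that the density of $Z$ becomes small at the boundary when the support is a ball. The latter observation motivates our lower bound on the bias. Kamalov et al.~\cite{KSP} allow unbounded support in dimension one, and prove convergence in mean when the support is compact.

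The closest quantitative results are those of Ahmad et al.~\cite{Ahmad} and Xia and Klusowski~\cite{Xia}. The former bound the error of synthetic averages uniformly over classes of Lipschitz functions, with an interpolation term of order $(\max\{K,\log n\}/n)^{1/d}$. The latter dispense with a lower bound on the density. Their risk bound for SMOTE exceeds their bound for random oversampling by a term of order $n^{-1/d}$. Neither work assumes a smooth density, and in both interpolation appears only as an additional cost. Lyu et al.~\cite{Lyu} study a first-order bias of SMOTE under a non-cancellation hypothesis.

Outside the SMOTE literature, smoothing is known to improve the Wasserstein rate of the empirical measure, which is $n^{-1/d}$ for $d\ge3$ \cite{FG,NWB}. The estimators in \cite{NWB} are built from wavelets, whereas $\nu_{n,K}$ lives on finitely many dependent segments and is singular for $d\ge2$. To our knowledge, no rate better than $n^{-1/d}$ was known for it.

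We borrow several techniques. Bounding transport costs by negative Sobolev norms follows \cite{AST,BL}. Our two logarithmic lower bounds adapt the matching lower bound of Ajtai, Koml\'os and Tusn\'ady~\cite{AKT}, in the form based on Lipschitz truncation used by Ambrosio, Stra and Trevisan~\cite{AST}. Hoeffding's decomposition, the comparison of its components and symmetrization are standard tools for $U$-statistics~\cite{PG}.

\section{Main Results}\label{sec:main}

Let $X,X',X_1,\dots,X_n$ be independent random vectors in $\R^d$ with law $\mu$, where $n\ge2$, and let $\mu_n=n^{-1}\sum_i\delta_{X_i}$. We write $B(x,r)$ for a closed Euclidean ball, $\omega_d$ for the volume of the unit ball, and $m(\varphi)=\int\varphi\,dm$. Algorithm~\ref{alg} gives the two versions of SMOTE, named as in \cite{KSP}. SMOTE-$K$ is the standard one.

\begin{algorithm}
\caption{SMOTE-$k$ and SMOTE-$K$}\label{alg}
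\begin{algorithmic}[1]
\State Draw $I$ uniformly from $\{1,\dots,n\}$ and $\lambda$ uniformly from $(0,1)$.
\State For SMOTE-$k$, set $J=k$. For SMOTE-$K$, draw $J$ uniformly from $\{1,\dots,K\}$.
\State Let $Y$ be the $J$-th closest point to $X_I$ among the other $n-1$ observations.
\State Output $Z=X_I+\lambda(Y-X_I)$.
\end{algorithmic}
\end{algorithm}

All draws are independent, and ties are broken by index. Let $N_i$ be the set of indices of the $K$ nearest neighbors of $X_i$, and let $R_{i,k}$ be the distance from $X_i$ to its $k$-th nearest neighbor. If $\sigma_{x,y}$ denotes the uniform probability measure on the segment $[x,y]$, the conditional and unconditional laws of $Z$ under SMOTE-$K$ are
\[
\nu_{n,K}=\frac1{nK}\sum_{i=1}^n\sum_{j\in N_i}\sigma_{X_i,X_j},\qquad \bar\nu_{n,K}=E\nu_{n,K}.
\]

We begin with a standard consequence of conditioning on an order statistic. When $\mu$ has a density $f$, put $\rho_q(x)=\inf\{r:\mu(B(x,r))\ge q\}$ for $0<q\le1$.

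\begin{lemma}\label{lem:rep}
Suppose that $\mu$ has a density $f$. There is a random variable $Q$, independent of $X_I$, such that the law of $Y$ given $X_I=x$ and $Q=q$ is as follows.
\begin{enumerate}
\item[(i)] For SMOTE-$K$, it is $\mu$ conditioned on $B(x,\rho_q(x))$. Here $Q\sim\mathrm{Beta}(K+1,n-1-K)$, with $Q=1$ if $K=n-1$. In particular, $EQ^2\le6(K/n)^2$ and $EQ^{-1}=(n-1)/K$.
\item[(ii)] For SMOTE-$k$, it has density proportional to $f$ on the sphere $\partial B(x,\rho_q(x))$. Here $Q\sim\mathrm{Beta}(k,n-k)$, so $EQ^2\le2(k/n)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $I=1$ and condition on $X_1=x$. The variables $\mu(B(x,|X_j-x|))$, $j\ge2$, are independent and uniform on $(0,1)$. For (i), let $Q$ be the $(K+1)$-th smallest of them, or $1$ if $K=n-1$. Given $Q=q$ and $N_1$, the points indexed by $N_1$ are independent, each with law $\mu$ conditioned on $\{y:\mu(B(x,|y-x|))<q\}$. This set is the interior of $B(x,\rho_q(x))$. For (ii), let $Q$ be the $k$-th smallest and use polar coordinates about $x$.
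\end{proof}

The first theorem contains both convergence theorems of \cite{KSP}, where convergence of $Z$ to $X$ means convergence of $Z-X_I$ to zero. Parts (a) and (b) use classical nearest neighbor arguments \cite{CH,BD}. The main addition is part (c).

\begin{theorem}\label{thm:tv}
Let $\mu$ be any distribution on $\R^d$, and generate $Z$ by SMOTE-$k$ or SMOTE-$K$ with parameter $k_n$.
\begin{enumerate}
\item[(a)] If $k_n/n\to0$, then $Z-X_I\to0$ in probability. The converse holds if $\mu$ has no atoms.
\item[(b)] If $k_n/n\to0$ and $E|X|^\alpha<\infty$, where $\alpha>0$, then $E|Z-X_I|^\alpha\to0$.
\item[(c)] If $\mu$ has a density, then $\sup_{B\text{ Borel}}|P(Z\in B)-P(X\in B)|\to0$ for SMOTE-$K$ with $K/n\to0$, and for SMOTE-$k$ with fixed $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $|Z-X_I|\le R_{I,k_n}$, which is distributed as $R_{1,k_n}$. For $\mu$-almost every $x$, every ball $B(x,\varepsilon)$ has positive mass. The law of large numbers then gives $P(R_{1,k_n}>\varepsilon\mid X_1=x)\to0$, and dominated convergence proves the first claim. Conversely, let $k_n\ge cn$ along a subsequence. By Markov's inequality,
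\[
P(R_{1,\lceil k_n/2\rceil}\le\varepsilon)\le(2/c)\,P(|X-X'|\le\varepsilon),
\]
which is at most $1/2$ for small $\varepsilon$ if $\mu$ has no atoms. The event $\{J\ge k_n/2,\ \lambda\ge1/2\}$ has probability at least $1/4$. Hence $P(|Z-X_I|>\varepsilon/2)\ge1/8$ along the subsequence.

(b) At least $n-k_n$ of the other points are at distance at least $R_{1,k_n}$ from $X_1$. For $k_n\le n/2$, it follows that
\[
R_{1,k_n}^\alpha\le\frac2{n-1}\sum_{j=2}^n|X_j-X_1|^\alpha .
\]
Averages of identically distributed integrable variables are uniformly integrable. Since $R_{1,k_n}\to0$ in probability, $ER_{1,k_n}^\alpha\to0$.

(c) Let $f_q$ be the density of $Z$ given $Q=q$ under SMOTE-$K$, and put $s=q^{1/d}$. By Lemma~\ref{lem:rep} and the substitution $x=z-\lambda sv$, $y=z+(1-\lambda)sv$,
\[
f_q(z)=\int_0^1\!\!\int_{\R^d}f(z-\lambda sv)\,f(z+(1-\lambda)sv)\,
\one\{\mu(B(z-\lambda sv,s|v|))<s^d\}\,dv\,d\lambda .
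\]
Let $z$ be a Lebesgue point of $f$ with $f(z)>0$, so that $f(z+s\,\cdot)\to f(z)$ in $L^1_{\rm loc}$ as $s\to0$. For fixed $\lambda\in(0,1)$, the first two factors tend to $f(z)$ locally in measure as functions of $v$. Also $s^{-d}\mu(B(z-\lambda sv,s|v|))\to f(z)\omega_d|v|^d$ for every $v$. Fatou's lemma gives
\[
\liminf_{q\to0}f_q(z)\ge f(z)^2\vol\{v:f(z)\omega_d|v|^d<1\}=f(z).
\]
Thus $\int|f_q-f|=2\int(f-f_q)_+\to0$ by dominated convergence. Since $Q\to0$ in probability, the claim for SMOTE-$K$ follows. Under SMOTE-$k$ the law of $Z$ is $k\bar\nu_{n,k}-(k-1)\bar\nu_{n,k-1}$, which gives the remaining claim.
\end{proof}

\subsection{Rate for the law of $Z$}

For the rest of the paper we make the following assumption.

\medskip
\noindent\textbf{Assumption A.} \emph{The support of $\mu$ is a compact convex set $\Omega$ with nonempty interior. On $\Omega$, the measure $\mu$ has a Lipschitz density $f$ with $0<a\le f\le b$.}
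\medskip

Positive constants $c,C$ may change from line to line. They depend only on $d$, $\Omega$, $a$, $b$ and the Lipschitz constant, as do the constants implicit in $O(\cdot)$ and $\asymp$. After rescaling, we assume that $\Omega$ has diameter at most $1$. For a finite signed measure $m$, let
\[
\|m\|=\sup\{m(\varphi):|\varphi|\le1,\ \Lip\varphi\le1\}.
\]
By Kantorovich duality, $W_1(m,m')=\|m-m'\|$ for probability measures on $\Omega$. We use the notation
\[
p=\frac K{n-1},\qquad h=p^{1/d},\qquad \ell=(n-1)^{-1/d},\qquad t(x)=\operatorname{dist}(x,\R^d\setminus\Omega).
\]
Here $h$ is the typical length of a segment, and $\ell=hK^{-1/d}$ is the typical spacing of the sample. We record four standard facts.

First, $\Omega\cap B(x,r)$ contains $x+r(\Omega-x)$ for $x\in\Omega$ and $r\le1$. Hence $\mu(B(x,r))\asymp r^d$ for such $x$ and $r$, and
\begin{equation}\label{rho}
cq^{1/d}\le\rho_q(x)\le C_0q^{1/d}\qquad(x\in\Omega).
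\end{equation}
We fix $C_0\ge\max\{1,(\omega_da)^{-1/d}\}$ with this property.

Second, the number of other observations within distance $u\le1$ of $X_1=x$ is binomial with mean at least $cK(u/h)^d$. Chernoff's bound therefore gives
\begin{equation}\label{tail}
P(R_{1,k}\ge u\mid X_1=x)\le Ce^{-c(u/h)^d}\qquad(u>0,\ k\le\min\{2K,n-1\}).
\end{equation}

Third, $t$ is concave on $\Omega$, and for all $r,\eta>0$,
\begin{equation}\label{layer}
\mu(\{t<\eta\}\cap B(x,r))\le C\eta r^{d-1},\qquad \mu\{t<\eta\}\asymp\min\{\eta,1\}.
\end{equation}
The upper bounds follow from the coarea formula, since the boundary of a convex set has area at most $Cr^{d-1}$ inside a ball of radius $r$. For the lower bound with $\eta<1$, remove from $\Omega$ its contraction by the factor $1-\eta$ about an interior point. The remaining points satisfy $t<\eta$.

Fourth, Stone's lemma \cite{Stone,BD} provides a constant $\gamma_d$ such that, almost surely,
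\begin{equation}\label{stone}
\#\{i:j\in N_i\}\le\gamma_dK\qquad\text{for every }j.
\end{equation}

\begin{theorem}\label{thm:bias}
Under Assumption A, $W_1(\bar\nu_{n,K},\mu)\asymp(K/n)^{2/d}$ for all $1\le K\le n-1$. Under SMOTE-$k$, the law of $Z$ is within $W_1$-distance $C(k/n)^{2/d}$ of $\mu$ for all $1\le k\le n-1$.
\end{theorem}

\begin{proof}
\textbf{Upper bound.} Condition on $Q=q$ in Lemma~\ref{lem:rep} and put $s=q^{1/d}$. Since $EQ^{2/d}\le(EQ^2)^{1/d}$, it suffices to prove under this conditioning that
\begin{equation}\label{goal}
E[\varphi(Z)-\varphi(X_I)]=O(s^2)
\end{equation}
uniformly over smooth $1$-Lipschitz functions $\varphi$. We may assume that $s$ is smaller than a suitable constant.

Let $g=(\omega_df)^{-1/d}$ on $\Omega$, extended to a Lipschitz function from $\R^d$ to $[0,C_0]$. Let $\xi$ be independent of $\lambda$, and uniform on the unit ball for SMOTE-$K$ or on the unit sphere for SMOTE-$k$. Put $A=\{t\ge C_0s\}$. By \eqref{rho} and \eqref{layer}, seeds outside $A$ contribute $O(s^2)$ to \eqref{goal}.

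For $x\in A$, the ball $B(x,\rho_q(x))$ lies in $\Omega$, and $f=f(x)(1+O(s))$ on it. Hence $\rho_q(x)=sg(x)+O(s^2)$, and the law of $(Y-x)/\rho_q(x)$ is within $O(s)$ of that of $\xi$ in total variation. The increments of $\varphi$ involved are $O(s)$. So, up to $O(s^2)$, the left side of \eqref{goal} equals
\begin{multline*}
E\int_Af(x)\big[\varphi(x+\lambda sg(x)\xi)-\varphi(x)\big]dx\\
=E\int_0^{\lambda s}\!\!\int_Af(x)g(x)\,\xi\cdot\nabla\varphi(x+ug(x)\xi)\,dx\,du .
\end{multline*}
For $0\le u\le s$, the map $\Phi(x)=x+ug(x)\xi$ is a bi-Lipschitz bijection of $\R^d$ with Jacobian $1+O(s)$. It moves points by at most $C_0s$, so $\{t\ge2C_0s\}\subset\Phi(A)\subset\Omega$. Substitute $z=\Phi(x)$, and use \eqref{layer} and the Lipschitz continuity of $fg$ on $\Omega$. The inner integral becomes
\[
\xi\cdot\int_\Omega fg\,\nabla\varphi\,dz+O(s).
\]
Since $E\xi=0$, this proves \eqref{goal}.

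\medskip
\noindent\textbf{Lower bound.} Lemma~\ref{lem:rep}, \eqref{rho} and \eqref{layer} give
\[
P(t(X_I)<\alpha,\ t(Y)<\beta)\le C\alpha\beta\,EQ^{-1/d}\le C\alpha\beta/h .
\]
By \eqref{layer} and \eqref{stone}, we also have $P(t(X_I)<\alpha)\le C\alpha$ and $P(t(Y)<\beta)\le C\beta$.

Let $\eta=\varepsilon h$ with $0<\varepsilon\le1/4$. By concavity, $t(Z)<\eta$ implies both $t(X_I)<\eta/(1-\lambda)$ and $t(Y)<\eta/\lambda$. Given $\lambda\in[\sqrt\varepsilon,1-\sqrt\varepsilon]$, this has probability at most $C\eta\sqrt\varepsilon$ by the joint bound. Given any other $\lambda$, it has probability at most $C\eta$ by a marginal bound. Thus $P(t(Z)<\eta)\le C\eta\sqrt\varepsilon$. For the $1$-Lipschitz function $\varphi=(\eta-t)_+$, we obtain from \eqref{layer} that
\[
\mu(\varphi)-\bar\nu_{n,K}(\varphi)\ge c\eta^2-C\eta^2\sqrt\varepsilon .
\]
A sufficiently small constant $\varepsilon$ makes this at least $ch^2$.
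\end{proof}

\subsection{General SMOTE given the sample}

We now study the random measure $\nu=\nu_{n,K}$, and write $\bar\nu=\bar\nu_{n,K}$. The plan is to replace $\nu$ by a $U$-statistic. In its linear part each observation is spread over a ball of radius of order $h$, with a singularity $|z-x|^{1-d}$ at the center. This singularity causes the change in \eqref{rate} at $d=4$.

Let $\|m\|_{-1}$ be the Hilbert norm dual to $\|\varphi\|_{W^{1,2}}=(\int\varphi^2+|\nabla\varphi|^2)^{1/2}$. Multiplying test functions by a cutoff shows that
\begin{equation}\label{dual}
\|m\|\le C\|m\|_{-1}\qquad\text{if $m$ is supported in }\Omega'=\Omega+B(0,1).
\end{equation}
If $m$ is a function with $\int|m|\le C$ and $|m|\le C\eta^{-d}$, where $0<\eta\le1$, then
\begin{equation}\label{green}
\|m\|_{-1}^2\le CG(\eta),\qquad G(\eta)=\begin{cases}1,&d=1,\\ \log(2/\eta),&d=2,\\ \eta^{2-d},&d\ge3.\end{cases}
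\end{equation}
Indeed, $\|m\|_{-1}^2=(2\pi)^{-d}\int|\hat m(v)|^2(1+|v|^2)^{-1}dv$. Use $|\hat m|\le C$ for $|v|\le1/\eta$ and Plancherel's identity for $|v|>1/\eta$.

Write $\rho=\rho_p$ and define the signed measures
\[
H(x,y)=\frac{\one\{|y-x|\le\rho(x)\}}p\,(\sigma_{x,y}-\delta_x),\qquad
U=\mu_n+\frac1{n(n-1)}\sum_{i\ne j}H(X_i,X_j).
\]
Hoeffding's decomposition is $U-EU=L+D$, where
\begin{gather*}
L=\frac1n\sum_i(\tau_{X_i}-E\tau_X),\qquad D=\frac1{n(n-1)}\sum_{i\ne j}H^\circ(X_i,X_j),\\
\tau_x=\delta_x+EH(x,X)+EH(X,x),\\
H^\circ(x,y)=H(x,y)-EH(x,X)-EH(X,y)+EH(X,X').
\end{gather*}

\begin{lemma}\label{lem:U}
With $\eta=(nK)^{-1/d}$, we have
\begin{enumerate}
\item[(i)] $E\|\nu-\bar\nu-L-D\|\le Ch/\sqrt K$;
\item[(ii)] $E\|D\|\le C\eta+C\sqrt{G(\eta)/(nK)}$;
\item[(iii)] $E\|L\|\le5E\|L+D\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We can write
\[
\nu=\mu_n+\frac1{nK}\sum_i\sum_{j\in N_i}(\sigma_{X_i,X_j}-\delta_{X_i}).
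\]
The measure $U$ is the same expression with $N_i$ replaced by $M_i=\{j\ne i:|X_j-X_i|\le\rho(X_i)\}$. One of the sets $N_i$ and $M_i$ contains the other, and $\|\sigma_{x,y}-\delta_x\|\le|x-y|$. Therefore
\[
\|\nu-U\|\le\frac1{nK}\sum_i\big|\#M_i-K\big|\,\big(\rho(X_i)+R_{i,K}\big).
\]
The variable $\#M_i$ is binomial with mean $K$ and variance at most $K$. By \eqref{rho}, \eqref{tail} and the Cauchy--Schwarz inequality, $E\|\nu-U\|\le Ch/\sqrt K$. Centering costs at most a factor $2$.

(ii) Define $H_\lambda$, $H_\lambda^\circ$ and $D_\lambda$ by replacing $\sigma_{x,y}$ with $\delta_{x+\lambda(y-x)}$, so that $D=\int_0^1D_\lambda\,d\lambda$. Let $\kappa$ be the uniform density on $B(0,\eta)$. The expected total variation of $D_\lambda$ is at most $8$, so $E\|D_\lambda-D_\lambda*\kappa\|\le8\eta$. The kernel $H_\lambda^\circ$ has mean zero in each argument. Hence the terms of $D_\lambda*\kappa$ that belong to different unordered pairs are orthogonal, and
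\[
E\|D_\lambda*\kappa\|_{-1}^2\le\frac C{n^2}E\|H_\lambda(X,X')*\kappa\|_{-1}^2\le\frac{C\|\kappa\|_{-1}^2}{n^2p}\le\frac{CG(\eta)}{nK}.
\]
Apply \eqref{dual} and integrate over $\lambda$.

(iii) For $A\subset\{1,\dots,n\}$, the conditional expectation of $L+D$ given $(X_i)_{i\in A}$ retains exactly the terms whose indices lie in $A$. Its average over all $2^n$ subsets is $L/2+D/4$. By Jensen's inequality, $E\|L/2+D/4\|\le E\|L+D\|$. Finally, $L=4(L/2+D/4)-(L+D)$.
\end{proof}

\begin{lemma}\label{lem:tau}
For $x\in\Omega$, the measure $\tau_x$ has mass $1$ and total variation at most $C$. If $d\ge2$, it has a density, and for a constant $c_0\in(0,1)$,
\begin{align}
|\tau_x(z)|&\le Ch^{-1}|z-x|^{1-d}\,\one\{|z-x|\le C_0h\},\label{tauup}\\
\tau_x(z)&\ge ch^{-1}|z-x|^{1-d}\qquad\text{if }|z-x|\le c_0h\text{ and }t(x)\ge C_0h.\label{taulow}
\end{align}
For $d\ge2$, obtain $\tilde\tau_x$ from $\tau_x$ by replacing its density on $B(x,\ell)$ with its average over that ball. For $d=1$, let $\tilde\tau_x=\tau_x$. Then $\tilde\tau_x$ is supported in $\Omega'$, and
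\begin{equation}\label{tilde}
\|\tau_x-\tilde\tau_x\|\le C\ell^2/h,\qquad\|\tilde\tau_x\|_{-1}^2\le Cn\Delta_d^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\mu(B(x,\rho(x)))=p$, the atom at $x$ cancels, leaving
\begin{equation}\label{tauform}
\tau_x=\frac1p\int_{|y-x|\le\rho(x)}\sigma_{x,y}\,\mu(dy)+\frac1p\int_{|y-x|\le\rho(y)}(\sigma_{x,y}-\delta_y)\,\mu(dy).
\end{equation}
This measure has mass $1$. By \eqref{rho}, it has total variation at most $C$ and is supported in $\Omega\cap B(x,C_0h)$. For $d=1$ the lemma follows, because $W^{1,2}(\R)$ embeds in the bounded continuous functions.

Let $d\ge2$. For integrable $w\ge0$, polar coordinates show that $\int\sigma_{x,y}w(y)\,dy$ has density
\[
r^{1-d}\int_r^\infty w(x+u\theta)\,u^{d-2}\,du\qquad\text{at }x+r\theta,\quad|\theta|=1.
\]
This is the computation behind the formula of \cite{Elreedy}. In \eqref{tauform} both weights $w$ are at most $bh^{-d}\one_{B(x,C_0h)}$, and so is the absolute value of the density contributed by the term $\delta_y$. This proves \eqref{tauup}. If $t(x)\ge C_0h$, the first weight is at least $ah^{-d}$ on all of $B(x,\rho(x))$. For $r=|z-x|\le\rho(x)/2$, it follows that $\tau_x(z)\ge ch^{-1}r^{1-d}-bh^{-d}$. This gives \eqref{taulow} for small $c_0$.

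By \eqref{tauup}, $|\tau_x|(B(x,\ell))\le C\ell/h$. The difference $\tau_x-\tilde\tau_x$ has mass zero and is supported in that ball, which proves the first bound in \eqref{tilde}. Furthermore,
\[
|\tilde\tau_x(z)|\le Ch^{-1}\max\{|z-x|,\ell\}^{1-d}\,\one\{|z-x|\le C_0h\}.
\]
For $d=2$, the second bound in \eqref{tilde} now follows from \eqref{green} with $\eta=\ell$. For $d\ge3$, Hardy's inequality $\int\varphi^2|z-x|^{-2}dz\le4(d-2)^{-2}\int|\nabla\varphi|^2dz$ gives
\[
\|\tilde\tau_x\|_{-1}^2\le C\int|z-x|^2\tilde\tau_x(z)^2dz\le\frac C{h^2}\Big(\ell^{4-d}+\int_\ell^{C_0h}r^{3-d}dr\Big).
\]
The right side is $O(h^{-1})$ for $d=3$, $O(h^{-2}\log2K)$ for $d=4$, and $O(h^{-2}\ell^{4-d})$ for $d\ge5$. In each case this is $O(n\Delta_d^2)$.
\end{proof}

The last lemma shows that SMOTE retains the fluctuations of the sample at scales larger than $h$.

\begin{lemma}\label{lem:coarse}
There are constants $C_1\ge1$ and $r_0\in(0,1)$ such that
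\[
E\|\nu-\bar\nu\|\ge cn^{-1/2}r^{1-d/2}\qquad\text{whenever }C_1h\le r\le r_0 .
\]
\end{lemma}

\begin{proof}
For small $r_0$, the set $\Omega$ contains at least $cr^{-d}$ disjoint balls $B(z_j,r)$, each of mass at most $1/2$. Let $\varphi_j(z)=(r-|z-z_j|)_+$. Every sum $\sum_j\pm\varphi_j$ is $1$-Lipschitz and bounded by $1$, so
\begin{equation}\label{bumps}
\|\nu-\bar\nu\|\ge\sum_j|(\nu-\bar\nu)(\varphi_j)|.
\end{equation}
Fix one of these functions $\varphi$, with center $z$. We have $\Var\varphi(X)\asymp r^{d+2}$, $0\le\varphi\le r$ and $nr^d\ge1$. Thus the fourth central moment of $\mu_n(\varphi)$ is at most a constant times its squared variance. H\"older's inequality gives
\begin{equation}\label{emp}
E|(\mu_n-\mu)(\varphi)|\ge cr\sqrt{r^d/n}.
\end{equation}

Next consider
\[
T=nK(\nu-\mu_n)(\varphi)=\sum_i\sum_{j\in N_i}(\sigma_{X_i,X_j}-\delta_{X_i})(\varphi).
\]
Let $T_j$ be the same double sum computed after deleting $X_j$ from the sample. It is defined because $h<1$ implies $K\le n-2$. Each term with seed $X_i$, in $T$ or in $T_j$, has absolute value at most
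\[
b_i=R_{i,K+1}\one\{|X_i-z|\le r+R_{i,K+1}\}.
\]
Deleting $X_j$ removes its own $K$ terms and changes one term for each $i$ with $j\in N_i$. By \eqref{stone},
\[
(T-T_j)^2\le2K^2b_j^2+8\gamma_dK\sum_{i:\,j\in N_i}b_i^2 .
\]
The Efron--Stein inequality \cite{BLM} states that $\Var T\le\sum_jE(T-T_j)^2$ when each $T_j$ is a function of the observations other than $X_j$. Hence $\Var T\le CnK^2Eb_1^2$. By \eqref{tail},
\[
Eb_1^2\le Ch^2r^d+Ch^2\int_{|x-z|>2r}e^{-c(|x-z|/h)^d}dx\le Ch^2r^d .
\]
So $(\nu-\mu_n)(\varphi)$ has standard deviation at most $Ch\sqrt{r^d/n}$. With \eqref{emp}, this yields
\[
E|(\nu-\bar\nu)(\varphi)|\ge(cr-Ch)\sqrt{r^d/n}.
\]
Choose $C_1$ large and sum over the balls in \eqref{bumps}.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption A, for all $d\ge1$, $n\ge2$ and $1\le K\le n-1$,
\[
E\,W_1(\nu_{n,K},\mu)\asymp(K/n)^{2/d}+\Delta_d,
\]
where $\Delta_d$ is defined in \eqref{rate}.
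\end{theorem}

\begin{proof}
Write $\cW=E\|\nu-\mu\|$, and note that
\[
h/\sqrt K\asymp n^{-1/2}h^{1-d/2},\qquad \ell^2/h=hK^{-2/d}\asymp(nK)^{-1/d}.
\]
Both quantities are $O(\Delta_d)$ in every dimension.

\medskip
\noindent\textbf{Upper bound.} Replace $\tau$ by $\tilde\tau$ in $L$. Independence, \eqref{dual} and \eqref{tilde} give
\[
E\|L\|\le C\ell^2/h+Cn^{-1/2}\sup_x\|\tilde\tau_x\|_{-1}\le C\Delta_d .
\]
Lemma~\ref{lem:U}(ii) gives $E\|D\|\le C\Delta_d$, so $E\|\nu-\bar\nu\|\le C\Delta_d$ by Lemma~\ref{lem:U}(i). Theorem~\ref{thm:bias} bounds the remaining term $\|\bar\nu-\mu\|$.

\medskip
\noindent\textbf{Lower bound.} By Jensen's inequality and Theorem~\ref{thm:bias},
\[
\cW\ge\|\bar\nu-\mu\|\ge ch^2,\qquad E\|\nu-\bar\nu\|\le2\cW .
\]
It remains to prove $\cW\ge c\Delta_d$. Since $\Delta_d\le C$, we may assume that $h$ is smaller than a suitable constant. In particular, $n$ is large and $P(t(X)\ge C_0h)\ge3/4$.

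For $d\ge2$, Lemma~\ref{lem:coarse} with $r=C_1h$ gives
\begin{equation}\label{absorb}
\cW\ge ch/\sqrt K\ge cn^{-1/2}.
\end{equation}
Parts (i) and (iii) of Lemma~\ref{lem:U} then imply $E\|L\|\le C\cW$. Let $\zeta_1,\dots,\zeta_n$ be independent uniform signs, independent of the sample, and put $S=n^{-1}\sum_i\zeta_i\tau_{X_i}$. By symmetrization and \eqref{absorb},
\begin{equation}\label{sym}
E\|S\|\le2E\|L\|+n^{-1/2}\|E\tau_X\|\le C\cW\qquad(d\ge2).
\end{equation}

\subsubsection*{Case 1: $d=1$ or $d=3$}
For $d=1$, apply Lemma~\ref{lem:coarse} with $r=r_0$. For $d=3$, use \eqref{absorb} and $\Delta_3\asymp h/\sqrt K$.

\subsubsection*{Case 2: $d\ge5$}
Let $\eta=c_1\ell$, where $0<c_1\le c_0$. Call an index $i$ good if $t(X_i)\ge C_0h$ and $B(X_i,2\eta)$ contains no other observation. For a small constant $c_1$, each index is good with probability at least $1/2$. The function
\[
\varphi(z)=\sum_{i\text{ good}}\zeta_i(\eta-|z-X_i|)_+
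\]
is $1$-Lipschitz and bounded by $1$. Averaging over the signs removes the cross terms of $S(\varphi)$. Thus \eqref{taulow} gives
\[
E\|S\|\ge ES(\varphi)\ge\frac ch\int_0^\eta(\eta-r)\,dr\ge c\ell^2/h\ge c\Delta_d,
\]
and \eqref{sym} completes this case.

\subsubsection*{Case 3: $d=2$ or $d=4$}
For $d=2$ we may assume $h\le n^{-1/8}$, since otherwise $h^2\ge c\Delta_2$. For $d=4$ we may assume that $K$ exceeds a large constant, since otherwise \eqref{absorb} suffices. Define
\[
\begin{array}{lll}
\Lambda=\log n,&\psi(z)=\big(-\log\max\{|z|,C_0h\}\big)_+&\text{if }d=2,\\[4pt]
\Lambda=\log K,&\psi(z)=\big(\max\{|z|,\ell\}^{-1}-(c_0h)^{-1}\big)_+&\text{if }d=4.
\end{array}
\]
In both cases $\psi$ is Lipschitz and supported in $B(0,1)$. Integration in polar coordinates shows that $w=|\psi|+|\nabla\psi|$ satisfies
\begin{equation}\label{psi}
\int w^2\le C\Lambda,\qquad\int w^4\le Cn .
\end{equation}
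Put $u_x=\psi(\cdot-x)$ if $t(x)\ge C_0h$, and $u_x=0$ otherwise.

Suppose that $t(x)\ge C_0h$. For $d=2$, the function $u_x$ is constant on the support of $\tilde\tau_x$, so $\tilde\tau_x(u_x)=-\log(C_0h)\ge c\Lambda$. For $d=4$, it is constant on $B(x,\ell)$, and \eqref{taulow} gives
\[
\tilde\tau_x(u_x)=\tau_x(u_x)\ge\frac ch\int_\ell^{c_0h/2}\frac{dr}r\ge\frac{c\Lambda}h .
\]
In both cases, $\tilde\tau_x(u_x)\ge c\Delta_d\sqrt{n\Lambda}$. Now let
\[
\tilde S=\frac1n\sum_i\zeta_i\tilde\tau_{X_i},\qquad u=\frac1{\sqrt{n\Lambda}}\sum_i\zeta_iu_{X_i}.
\]
We claim that
\begin{equation}\label{three}
E\tilde S(u)\ge c\Delta_d,\qquad E\|\tilde S\|_{-1}^2\le C\Delta_d^2,\qquad E\|u\|_{W^{1,4}}^4\le C .
\end{equation}
The first two bounds follow by averaging over the signs, using \eqref{tilde} for the second. For the third, $u$ is supported in $\Omega'$. Khintchine's inequality, $f\le b$ and \eqref{psi} give, for almost every $z$,
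\[
E\big(|u(z)|+|\nabla u(z)|\big)^4\le\frac C{(n\Lambda)^2}\Big(n^2\big(Ew(z-X)^2\big)^2+nEw(z-X)^4\Big)\le C .
\]

We now apply the Lipschitz truncation lemma \cite{AF}. For $u\in W^{1,4}(\R^d)$ and $M>0$, it provides a function $v$ with
\[
\sup|v|+\Lip v\le CM,\qquad\vol\{u\ne v\}\le CM^{-4}\|u\|_{W^{1,4}}^4 .
\]
Since $\nabla u=\nabla v$ almost everywhere on $\{u=v\}$, H\"older's inequality on $\{u\ne v\}$ gives $\|u-v\|_{W^{1,2}}\le CM^{-1}\|u\|_{W^{1,4}}^2$. Consequently,
\[
\tilde S(u)=\tilde S(v)+\tilde S(u-v)\le CM\|\tilde S\|+CM^{-1}\|\tilde S\|_{-1}\|u\|_{W^{1,4}}^2 .
\]
Taking expectations and using \eqref{three}, we get $c\Delta_d\le CM\,E\|\tilde S\|+C\Delta_d/M$. A large constant $M$ gives $E\|\tilde S\|\ge c\Delta_d$.

Finally, $\|S-\tilde S\|\le C\ell^2/h\le Ch/\sqrt K$, because $d\le4$. By \eqref{absorb} and \eqref{sym}, $E\|\tilde S\|\le C\cW$. Hence $\cW\ge c\Delta_d$.
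\end{proof}

\section{Optimal rank $K$}\label{sec:opt}

Theorem~\ref{thm:bias} supports the recommendation of \cite{KSP} for the unconditional law of $Z$: a bounded $K$ gives the smallest order of error. For the law generated from the observed sample, the answer depends on the dimension. If $d\le2$, a bounded $K$ remains optimal in order. If $d\ge3$, additional neighbors reduce the fluctuation term $\Delta_d$. The benchmark is random oversampling, which draws from $\mu_n$ and has error $E\,W_1(\mu_n,\mu)\asymp n^{-1/d}$.

\begin{corollary}\label{cor:opt}
Let Assumption A hold with $d\ge3$. For fixed $K$, $E\,W_1(\nu_{n,K},\mu)\asymp n^{-1/d}$, with constants that may depend on $K$. The error is $o(n^{-1/d})$ if and only if $K\to\infty$ and $K=o(\sqrt n)$. Its smallest order is attained as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Dimension&Order of $K$&Order of the error\\
\midrule
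$d=3$&$n^{2/5}$&$n^{-2/5}$\\
$d=4$&$n^{1/3}(\log n)^{2/3}$&$n^{-1/3}(\log n)^{1/3}$\\
$d\ge5$&$n^{1/3}$&$n^{-4/(3d)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Divide \eqref{rate} by $n^{-1/d}$. The first term becomes $(K^2/n)^{1/d}$. The second becomes $K^{-1/6}$ for $d=3$, $K^{-1/4}\sqrt{\log2K}$ for $d=4$, and $K^{-1/d}$ for $d\ge5$. This proves the first two claims, and balancing the terms gives the table.
\end{proof}

For comparison, the minimax rate for densities of smoothness one on a cube is $n^{-2/(d+2)}$ when $d\ge3$ \cite{NWB}. Optimally tuned SMOTE attains this exponent for $d=3,4$ and falls short of it for $d\ge5$.

The rates also describe individual samples, simultaneously for all $K$. They therefore remain valid when $K$ is selected from the data.

\begin{corollary}
Let Assumption A hold with $d\ge3$. Then, almost surely,
\[
\max_{1\le K\le n-1}\left|\frac{W_1(\nu_{n,K},\mu)}{E\,W_1(\nu_{n,K},\mu)}-1\right|\longrightarrow0 .
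\]
\end{corollary}

\begin{proof}
By \eqref{stone}, replacing one observation by an independent copy almost surely changes at most $(1+2\gamma_d)K$ segments, each of weight $1/(nK)$. It therefore changes $W_1(\nu_{n,K},\mu)$ by at most $C/n$. By the bounded differences inequality \cite{BLM}, a deviation of size $u$ from the mean has probability at most $2e^{-cnu^2}$. The mean is at least $cn^{-2/5}$ by Corollary~\ref{cor:opt}. So the maximum exceeds $\varepsilon$ with probability at most $2n\exp(-c\varepsilon^2n^{1/5})$, and the Borel--Cantelli lemma applies.
\end{proof}

In practice, only finitely many synthetic points are generated.

\begin{corollary}
Let Assumption A hold with $d\ge3$. Let $\hat\nu$ be the empirical measure of $N$ points drawn independently by SMOTE-$K$ from the same sample. Then
\[
E\,W_1(\hat\nu,\mu)\asymp(K/n)^{2/d}+\Delta_d+N^{-1/d}.
\]
In particular, if $d\ge5$, $n\le N\le n^{4/3}$ and $K=\lfloor N/n\rfloor$, the error has order $N^{-1/d}$, the same as for $N$ independent real observations.
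\end{corollary}

\begin{proof}
For $d\ge3$, the empirical measure of $N$ independent draws from any law on $\Omega$ is within expected $W_1$-distance $CN^{-1/d}$ of that law \cite{FG}. Apply this to $\nu_{n,K}$ and use Theorem~\ref{thm:main} to get the upper bound. Conditional Jensen's inequality gives $E\,W_1(\hat\nu,\mu)\ge E\,W_1(\nu_{n,K},\mu)$. Also, any $N$ balls of radius $cN^{-1/d}$ cover at most half of the mass of $\mu$, so $W_1(\hat\nu,\mu)\ge cN^{-1/d}$. For the last claim, $K\le n^{1/3}$ implies $(K/n)^{2/d}\le(nK)^{-1/d}\asymp N^{-1/d}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The law of a point generated by standard SMOTE with $K=o(n)$ converges in total variation for every density on $\R^d$. For positive Lipschitz densities on convex bodies, we determined the exact order of the Wasserstein error, both unconditionally and given the sample. From dimension three onward, interpolation improves on copying the data, provided that the number of neighbors grows and remains $o(\sqrt n)$.

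These results concern the accuracy of the synthetic distribution in a fixed dimension, and their constants depend on that dimension. The distance $W_1$ tests all Lipschitz functions, so a gain in $W_1$ need not produce a gain for a classifier chosen from a small class. There is thus no conflict with the risk bounds of \cite{Ahmad,Xia}. We have not determined the conditional rate for SMOTE-$k$ with a growing rank, or any rate for densities with unbounded support. Both are natural next questions.

\end{document}
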